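\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Interlacing Pólya Splitting distributions: decomposable likelihoods for count data beyond trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tree Pólya Splitting distributions are easy to fit because their log-likelihood is a sum of terms with separate parameters. We show that this property does not require a tree. We introduce Interlacing Pólya Splitting distributions, in which the tree is replaced by positions of the $J$ categories on a line. The probability of a split is still an explicit product of $J-1$ factors, and every tree with multinomial or Dirichlet-multinomial splits is a limit case. Every permutation graph occurs as the graph of positive covariances, whereas trees give only cographs. The positions are identifiable up to an affine map when the total is unbounded and the mixing variables have continuous positive densities. We then classify all splitting models with a decomposable likelihood under three assumptions: the split is consistent under subsampling, the mean proportions fill an open set, and a multinomial with positive probabilities is a limit of members. These models are assembled along a tree from interlacing splits and one other type of split. Those with the largest possible number of parameter blocks, $J-1$, use interlacing splits only, and their positive covariances never form an induced five-cycle. An example shows that the third assumption cannot be removed from the classification.
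\end{abstract}

\end{frontmatter}

\section*{Introduction}

Species abundances and microbiome samples are vectors of counts whose components may be positively or negatively correlated. A model for such data has to balance the range of dependence it can describe against the cost of inference. The Poisson-lognormal distribution \cite{AH} allows any pattern of covariance signs, but its likelihood is a high-dimensional integral. Splitting distributions \cite{JM,PFD} draw a total and then share it among $J$ categories. With a single Pólya split the likelihood is explicit, but all covariances have the same sign.

Valiquette, Peyhardi, Marchand, Toulemonde and Mortier \cite{V} obtain both signs by splitting the total recursively along a partition tree. Their Tree Pólya Splitting distributions include the generalized Dirichlet-multinomial \cite{CM} and the Dirichlet-tree multinomial \cite{Dennis}. Their main practical advantage is that the log-likelihood decomposes, so that each node is fitted separately. In return, the sign of a covariance depends only on the last common ancestor of the two categories, and the tree has to be given or found by a combinatorial search. Recent work adds zero-inflation and covariates \cite{Moudjieu} or studies greedy tree searches \cite{Turner}, still within the class of trees. The graphical count models of \cite{KWZ,DK} follow a different route, based on decomposable graphs.

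This leaves a basic question. Is a tree the only way to obtain a decomposable likelihood, and if not, how much flexibility is compatible with the decomposition?

We first show that a tree is not needed. Place the categories on a line, and let each individual go down its own random binary tree, in which wide gaps tend to be cut first. Although the individuals use different trees, the likelihood factorizes exactly, with one factor per gap (Theorem~\ref{thm:pmf}). We call the result an \emph{Interlacing Pólya Splitting} distribution. It has $J-2$ continuous shape parameters, and trees with multinomial or Dirichlet-multinomial splits appear when the gaps have different orders of magnitude (Proposition~\ref{prop:limit}). It reaches sign patterns that no tree reaches (Theorem~\ref{thm:signs}). For unbounded totals and continuous positive mixing densities, its shape is identifiable (Theorem~\ref{thm:ident}).

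We then prove a converse. Consider any model whose split is consistent under subsampling, whose mean proportions fill an open set, and which has a multinomial with positive probabilities as a member or a limit. If its likelihood decomposes, it is built along a tree from interlacing splits and from one further type, the orthogonal split (Theorem~\ref{thm:class}). No parametric form or smoothness is assumed. Under these assumptions, the models that decompose as finely as a binary tree consist of interlacing distributions with arbitrary mixing laws and of their limits. None of them has all the sign patterns of the Poisson-lognormal when $J\geq5$ (Corollary~\ref{cor:full}).

Several ingredients come from other fields. The coordinates that we use are Neumann's elliptic coordinates on the sphere. The same formula gives the transition measures of Kerov \cite{Kerov}, who also studied related random procedures of interval shrinking. Kalnins and Miller \cite{KM} showed that nested elliptic coordinates give all separable coordinate systems for the Hamilton--Jacobi equation on the sphere, and Schöbel and Veselov \cite{SV} described the space of these systems. Our random trees are the weighted search trees of Seidel and Aragon \cite{SA}. Finally, one step of the classification, Lemma~\ref{lem:frames}, concerns a positive definite case of equality in the bound of Lovitz and Petrov \cite{LP} for product tensors. Polynomial interpolation is known to give extremal examples for such bounds \cite{Derksen,MZ}. We treat this lemma as a tool and prove it directly.

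Section~1 defines separable models and bounds their number of blocks. Section~2 introduces the new distribution and studies it with a running example. Section~3 gives the classification. Proofs are collected in the Appendix.

\section{Separable splitting models}

\subsection{Definitions and notations}

Let $\Omega=\{1,\dots,J\}$ with $J\geq2$. Products of vectors are componentwise. We write $|\by|=\sum_jy_j$, $\by!=\prod_jy_j!$, $\bX^{\by}=\prod_jX_j^{y_j}$ and $X_A=\sum_{j\in A}X_j$, and $\be_j$ is the $j$-th unit vector. A \emph{composition} is a point of the simplex $\Delta=\{\bz\in[0,1]^J:|\bz|=1\}$. As in \cite{V}, $(a)_{(n,c)}=\prod_{i=0}^{n-1}(a+ic)$ and $(a)_n=(a)_{(n,1)}$. A \emph{partition tree} has root $\Omega$ and the singletons as leaves, and each internal node is the disjoint union of at least two children.

A splitting distribution combines a law $\mathcal L$ for the total $|\bY|$ with a law for $\bY$ given $|\bY|=n$. The split is \emph{consistent under subsampling} if it is defined for every $n$, and if removing a uniformly chosen individual from a split of $n+1$ gives the split of $n$. By de Finetti's theorem, this holds exactly when there is a random composition $\bX$ such that
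\begin{equation}\label{eq:mixed}
\mathbb P(\bY=\by)=\mathbb P(|\bY|=n)\,\frac{n!}{\by!}\,M(\by),\qquad M(\by)=\E[\bX^{\by}],\quad n=|\by|.
\end{equation}
The moments $M$ determine the law of $\bX$, and they satisfy
\begin{equation}\label{eq:cons}
M(\by)=\sum_{j=1}^JM(\by+\be_j).
\end{equation}
Hence the law of $\bY$ determines that of $\bX$ whenever $\mathcal L$ has unbounded support. The total is always fitted separately, so we regard a model as a family of laws for $\bX$.

\begin{definition}[Separable model]
A family of laws for $\bX$, indexed by $\theta\in\Theta_1\times\dots\times\Theta_m$, is \emph{separable} if there are nonnegative functions $L_k$ such that
\begin{equation}\label{eq:sep}
M_\theta(\by)=\prod_{k=1}^mL_k(\theta_k,\by)\qquad\text{for all }\theta\text{ and all }\by\in\mathbb N^J.
\end{equation}
It has \emph{$m$ blocks} if, for each $k$, some change of $\theta_k$ alone changes the law.
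\end{definition}

The sets $\Theta_k$ are arbitrary, and the factors $L_k$ need not be conditional probabilities. For independent observations, \eqref{eq:sep} turns maximum likelihood into $m$ separate problems. A Tree Pólya Splitting with multinomial or Dirichlet-multinomial splits is separable, with one block per internal node \cite[Section~2.2.4]{V}.

\subsection{Number of blocks}

A binary tree has $J-1$ internal nodes. Without structural zeros, no model decomposes further.

\begin{proposition}\label{prop:bound}
Suppose that a separable model has $m$ blocks and that, under each of its members, all the $X_j$ are positive almost surely. Then $m\leq J-1$.
\end{proposition}

\section{Interlacing Pólya Splitting distribution}

\subsection{Definitions and notations}

Give the categories distinct real \emph{positions}, and label them so that $x_1<\dots<x_J$. For $1\le k\le J-1$, gap $k$ is the interval $[x_k,x_{k+1}]$, and $g_k$ is its length.

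\begin{definition}[Interlacing Pólya Splitting distribution]\label{def:ips}
For each gap, fix $c_k\in\{-1,0,1\}$ and $a_k,b_k>0$. If $c_k=-1$, we require that $a_k,b_k$ are integers and that the total never exceeds $a_k+b_k$. Generate $\bY$ as follows.
\begin{enumerate}
\item Draw the number $n$ of individuals from $\mathcal L$.
\item Independently for each gap $k$, draw $\varepsilon_k(1),\dots,\varepsilon_k(n)\in\{0,1\}$ from a Pólya urn. A sequence with $h$ ones has probability $(a_k)_{(h,c_k)}(b_k)_{(n-h,c_k)}/(a_k+b_k)_{(n,c_k)}$.
\item Individual $i$ starts with all the categories. Independently of the other individuals, it picks one of the gaps between its remaining categories, with probability proportional to length. If this is gap $k$, it keeps the categories on the left when $\varepsilon_k(i)=1$, and those on the right otherwise. It repeats this until one category remains.
\end{enumerate}
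Then $Y_j$ is the number of individuals that end in category $j$.
\end{definition}

The distribution depends on the gaps only through their ratios, which gives $J-2$ shape parameters. To describe it, define the affine functions
\begin{equation}\label{eq:w}
w_{kj}(t)=\begin{cases}1-\rho_{kj}\,t,& k<j,\\ 1-\rho_{kj}\,(1-t),&k\geq j,\end{cases}
\qquad
\rho_{kj}=\begin{cases}g_k/(x_j-x_k),&k<j,\\ g_k/(x_{k+1}-x_j),&k\geq j.\end{cases}
\end{equation}
Thus $\rho_{kj}$ is $g_k$ divided by the total length of the gaps from category $j$ up to and including gap $k$. For $\bt\in[0,1]^{J-1}$, the points $\lambda_k=x_k+t_kg_k$ interlace the positions, and we put
\begin{equation}\label{eq:psi}
\Psi_j(\bt)=\prod_{k=1}^{J-1}w_{kj}(t_k)=\frac{\prod_{k}(x_j-\lambda_k)}{\prod_{i\neq j}(x_j-x_i)}.
\end{equation}
The following properties of these coordinates are classical.

\begin{lemma}\label{lem:coord}
The map $\Psi$ is a homeomorphism from $[0,1]^{J-1}$ onto $\Delta$ and an analytic diffeomorphism between their interiors. If $\bz=\Psi(\bt)$, then $\lambda_1,\dots,\lambda_{J-1}$ are the roots of $q_{\bz}(\xi)=\sum_jz_j\prod_{i\neq j}(\xi-x_i)$. The Jacobian of $\Psi$ is a nonzero constant times $\prod_{k<l}(\lambda_l-\lambda_k)$.
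\end{lemma}

\subsection{Properties}

\subsubsection{Log-likelihood decomposition}

\begin{theorem}\label{thm:pmf}
The Interlacing Pólya Splitting distribution has p.m.f.
\begin{equation}\label{eq:pmf}
\mathbb P(\bY=\by)=\mathbb P(|\bY|=n)\,\frac{n!}{\by!}\prod_{k=1}^{J-1}\Phi_k(\by),\qquad
\Phi_k(\by)=\sum_{h=0}^ne_{kh}(\by)\frac{(a_k)_{(h,c_k)}(b_k)_{(n-h,c_k)}}{(a_k+b_k)_{(n,c_k)}},
\end{equation}
where $n=|\by|$ and $e_{kh}(\by)$ is the coefficient of $\xi^h$ in $\prod_j\big(w_{kj}(0)+w_{kj}(1)\xi\big)^{y_j}$.

If every $c_k$ is $0$ or $1$, then \eqref{eq:mixed} holds with $\bX=\Psi(\bt)$ and independent $t_k$. Here $t_k=a_k/(a_k+b_k)$ if $c_k=0$, and $t_k\sim\mathrm{Beta}(a_k,b_k)$ if $c_k=1$.
\end{theorem}

The parameters $(a_k,b_k,c_k)$ appear in $\Phi_k$ only. For given positions, each gap is therefore fitted separately, as each node is for a given tree. The product in \eqref{eq:pmf} is computed exactly in $O(Jn^2)$ arithmetic operations.

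More generally, we say that $\bX$ has an \emph{interlacing law} if $\bX=\Psi(\bt)$ for independent $t_k\in[0,1]$ with arbitrary laws. Then
\[
M(\by)=\prod_{k=1}^{J-1}\E\Big[\prod_jw_{kj}(t_k)^{y_j}\Big].
\]
By \eqref{eq:mixed}, the factorial moment of $\bY$ of order $\mathbf r$ is $\mu_{|\mathbf r|}M(\mathbf r)$, where $\mu_r$ is the $r$-th factorial moment of $\mathcal L$. By \eqref{eq:psi}, the marginal $Y_j$ is obtained from the total by $J-1$ binomial thinnings with independent probabilities $w_{kj}(t_k)$.

\medskip
\noindent\textbf{Running example}

\noindent Take $J=4$ and positions $(0,1,2,3)$. Then $X_j$ is the product of column $j$ of
\[
\big(w_{kj}(t_k)\big)=\begin{pmatrix}
t_1&1-t_1&1-t_1/2&1-t_1/3\\
(1+t_2)/2&t_2&1-t_2&1-t_2/2\\
(2+t_3)/3&(1+t_3)/2&t_3&1-t_3
\end{pmatrix}.
\]
The four products add up to $1$. Each $\Phi_k$ involves the four counts separately, whereas a factor of a binary tree involves only two subtotals.

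\subsubsection{Trees as limit cases}

\begin{definition}[Nested structure]\label{def:nested}
A \emph{nested structure} $\fS$ is a partition tree with, at each internal node, distinct real positions for its children. A node with $d$ children has $d-1$ coordinates in $[0,1]$, and it divides its mass among its children by \eqref{eq:psi}. Let $\Psi^{\fS}_j(\bt)$ be the product of these proportions along the path from the root to $\{j\}$. If the $J-1$ coordinates are independent, $\Psi^{\fS}(\bt)$ has a \emph{nested interlacing law}.
\end{definition}

A node with two children divides its mass as $(t,1-t)$. A Dirichlet vector can be generated by successive independent beta splits, and a constant vector by constant splits. Hence every Tree Pólya Splitting with multinomial or Dirichlet-multinomial splits has a nested interlacing law on a binary tree.

\begin{proposition}\label{prop:limit}
For every nested structure $\fS$, there is a sequence of positions, all in the same order, whose maps $\Psi$ converge uniformly to $\Psi^{\fS}$. In particular, every Tree Pólya Splitting distribution with multinomial or Dirichlet-multinomial splits is a limit in total variation of Interlacing Pólya Splitting distributions with the same total.
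\end{proposition}

On any dataset, the supremum of the likelihood over the new family is thus at least that of the best such tree.

\medskip
\noindent\textbf{Running example}

\noindent If the gaps are changed to $(\epsilon,1,\epsilon)$ and $\epsilon\to0$, then
\[
\Psi(\bt)\to\big(t_2t_1,\ t_2(1-t_1),\ (1-t_2)t_3,\ (1-t_2)(1-t_3)\big).
\]
This is the tree with nodes $\{1,2\}$ and $\{3,4\}$. The gaps $(1,\epsilon,\epsilon^2)$ lead instead to the cascade tree of the generalized Dirichlet-multinomial.

\subsubsection{Covariance}

Assume that the total has finite variance and that all the means $\E[Y_j]$ are positive. Put $\pi_j=\E[X_j]$ and $R_{ij}=\E[X_iX_j]/(\pi_i\pi_j)$. Then \eqref{eq:mixed} gives
\begin{equation}\label{eq:cov}
\Cov(Y_i,Y_j)=\pi_i\pi_j\,(\mu_2R_{ij}-\mu_1^2),\qquad i\neq j.
\end{equation}
For an interlacing law, let $s_k$ and $\sigma_k^2$ be the mean and variance of $\lambda_k$. By \eqref{eq:psi} and independence, $\pi=\Psi(\E[\bt])$ and
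\begin{equation}\label{eq:R}
R_{ij}=\prod_{k=1}^{J-1}\left(1+\frac{\sigma_k^2}{(x_i-s_k)(x_j-s_k)}\right).
\end{equation}

Let $G^+$ be the graph on $\Omega$ that joins $i$ and $j$ when $\Cov(Y_i,Y_j)>0$. We use three standard classes of graphs. A \emph{cograph} has no induced path on four vertices. In a \emph{permutation graph}, $i$ and $j$ are joined exactly when $(x_i-x_j)(h_i-h_j)>0$, for two lists $(x_j)$ and $(h_j)$ of distinct reals. A \emph{comparability graph} has an ordering of its vertices such that, for $i<j<l$, edges $ij$ and $jl$ imply an edge $il$.

\begin{theorem}\label{thm:signs}
Assume positive means and a total with finite variance.
\begin{enumerate}
\item[(a)] For a Tree Pólya Splitting distribution, $G^+$ is a cograph.
\item[(b)] Let $G$ be any permutation graph on $\Omega$, and prescribe any positive mean vector. There is an Interlacing Pólya Splitting distribution with this mean, a negative binomial total and all $c_k=1$, whose covariances are positive on the edges of $G$ and negative on all other pairs.
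\item[(c)] For any nested interlacing law, $G^+$ is a comparability graph.
\end{enumerate}
\end{theorem}

Part (a) is an immediate consequence of the covariance formula of \cite{V}, and is stated for comparison.

\medskip
\noindent\textbf{Running example}

\noindent Let $t_1$ and $t_3$ be uniform, let $t_2=1/2$, and let the total be negative binomial with shape $10$, so that $\mu_2/\mu_1^2=11/10$. Then $\pi=(5,3,3,5)/16$, and \eqref{eq:cov} and \eqref{eq:R} give
\[
\begin{array}{c|cccc}
(i,j)&(1,2),\,(3,4)&(1,4)&(1,3),\,(2,4)&(2,3)\\ \hline
\Cov(Y_i,Y_j)/(\E[Y_i]\E[Y_j])&-169/675&-47/1125&29/675&29/81
\end{array}
\]
So $G^+$ is the path $1-3-2-4$. No Tree Pólya Splitting has these signs, whatever its tree, splits and total.

\subsubsection{Identifiability}

A Dirichlet vector has independent coordinates on every binary tree, so a law need not determine its binary tree. Positions have no such exception among laws with continuous positive densities.

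\begin{theorem}\label{thm:ident}
Let $J\geq3$. Let $\bX$ have an interlacing law with positions $(x_j)$, where each $t_k$ has a continuous positive density on $(0,1)$. Suppose that $\bX$ also has a nested interlacing law with structure $\fS$. Then $\fS$ has a single internal node, and its positions are an affine image of $(x_j)$.
\end{theorem}

Once the positions are known, Lemma~\ref{lem:coord} gives the laws of the $t_k$. In particular, suppose that $J\geq 3$, all $c_k=1$ and the total is unbounded. Then the law of $\bY$ determines the order of the categories, the ratios of the gaps and all the $(a_k,b_k)$, up to reflection of the line. It is also not a Tree Pólya Splitting with multinomial or Dirichlet-multinomial splits.

\section{Classification of separable models}

We make two assumptions on the model.
\begin{enumerate}
\item[(F)] The set of mean compositions $\E_\theta[\bX]$ has nonempty interior in $\Delta$.
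\item[(M)] For some composition $\pi$ with positive entries, the point mass at $\pi$ is a member of the model or a weak limit of members.
\end{enumerate}
Assumption (F) says that the mean proportions are locally free. Assumption (M) says that the overdispersion of the split can vanish at one point. Both hold for multinomial and Dirichlet-multinomial trees. One more type of split is needed to state the result.

\begin{definition}[Orthogonal split and general structure]\label{def:general}
At a node with $d\geq5$ children, fix a positive probability vector $(p_C)$ on the children. Write $\{v\in\mathbb R^d:\sum_Cp_Cv_C=0\}=V'\oplus V''$, where $V'$ and $V''$ have dimension at least $2$ and are orthogonal for the weights $p_C$. The \emph{orthogonal split} has two coordinates, which are nonnegative vectors $u'\in1+V'$ and $u''\in1+V''$. It gives child $C$ the proportion $p_Cu'_Cu''_C$.

A \emph{general structure} $\fS$ is a partition tree with an interlacing split or an orthogonal split at each internal node. The map $\Psi^{\fS}$ is defined as in Definition~\ref{def:nested}.
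\end{definition}

The proportions $p_Cu'_Cu''_C$ add up to $1$ by orthogonality.

\begin{theorem}\label{thm:class}
Let a separable model with $m$ blocks satisfy (F) and (M). Then there are a general structure $\fS$ and a partition of its coordinates into $m$ nonempty groups with the following property. Under every $\theta$, the vector $\bX$ is distributed as $\Psi^{\fS}(\bt)$, where the $m$ groups of coordinates are independent and the law of group $k$ depends on $\theta_k$ only.

Conversely, every family of laws of this form is separable.
\end{theorem}

The tree is part of the conclusion: the assumptions mention neither subtotals nor conditional independence.

\begin{corollary}\label{cor:full}
Under the assumptions of Theorem~\ref{thm:class}, $m\leq J-1$. If $m=J-1$, the following hold.
\begin{enumerate}
\item[(a)] All members are nested interlacing laws for one nested structure, with one coordinate per block. In particular, they are limits of interlacing laws.
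\item[(b)] For positive means and a total with finite variance, $G^+$ is a comparability graph. It has no induced cycle of odd length at least five.
\end{enumerate}
\end{corollary}

For the Poisson-lognormal distribution, $\Cov(Y_i,Y_j)$ has the sign of the latent covariance, so every graph occurs as $G^+$. Under (F) and (M), a model with $J-1$ blocks can therefore go well beyond trees, by Theorem~\ref{thm:signs}(b), but it cannot match the Poisson-lognormal when $J\geq5$.

Proposition~\ref{prop:bound} does not use (M). The classification does need it.

\begin{proposition}\label{prop:counter}
Let $J=3$, $\theta_1\in(0,2)$ and $\theta_2\in[0,1]$. Let $\bX$ have density proportional to
\[
z_1^{\theta_1-1}z_2^{1-\theta_1}z_3^{\theta_1-1}\big(\theta_2z_1+z_2+(1-\theta_2)z_3\big).
\]
This model is separable with two blocks and satisfies (F), but the conclusion of Theorem~\ref{thm:class} fails for it.
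\end{proposition}

\section*{Discussion and perspectives}

The decomposition that makes Tree Pólya Splitting convenient is shared by a continuum of models. Nested structures, taken up to an affine map at each node, are the points of the real moduli space $\overline M_{0,J+1}(\mathbb R)$. This is a compact manifold of dimension $J-2$, tiled by $J!/2$ associahedra whose vertices are the binary trees \cite{SV}. Interlacing laws correspond to the interiors of the tiles. A search over binary trees thus visits only finitely many points of a space on which the likelihood decomposes everywhere. This suggests estimating the structure by continuous optimization of the positions. We have proved no guarantee for such an algorithm, and we have not compared the models on data.

Three theoretical questions remain. The graphs $G^+$ of nested interlacing laws lie between permutation graphs and comparability graphs, and we do not know the exact class. Proposition~\ref{prop:counter} shows that there are further separable models away from the multinomial, and these are not classified. Finally, Definition~\ref{def:ips} allows hypergeometric urns, but Theorem~\ref{thm:class} covers only splits that are defined for every total.

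\section*{Appendix - Proofs}

\subsection*{Proof of Proposition \ref{prop:bound}}

All moments are positive. Fix a member, with moments $M_0$. By \eqref{eq:sep}, a change of $\theta_k$ multiplies the moments by a function that does not depend on the other blocks. So for each $k$ there is a member with moments $M_k=M_0\ell_k\neq M_0$, and $M_0\ell_k\ell_l$ also belongs to the model for $k\neq l$. Since $\ell_k(\mathbf 0)=1$ and $\ell_k\not\equiv1$, there is an index $j$, depending on $k$, such that
\[
D_k(\by)=M_k(\by+\be_j)M_0(\by)-M_0(\by+\be_j)M_k(\by)=\E\big[(X'_j-X_j)(\bX\bX')^{\by}\big]
\]
is not identically zero. Here $\bX$ and $\bX'$ are independent, with moments $M_0$ and $M_k$.

The last expression is continuous in $\by\in[0,\infty)^J$ and analytic on $(0,\infty)^J$. Hence $\prod_kD_k$ is not identically zero on $(0,\infty)^J$. This product has the form $\int\bz^{\by}\,d\nu(\bz)$ for a finite signed measure $\nu$ on $(0,1]^J$, so $\nu\neq0$. By the Weierstrass theorem, some moment of $\nu$ is nonzero. That is, some $\by\in\mathbb N^J$ has $D_k(\by)\neq0$ for all $k$.

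For this $\by$, put $p_j=M_0(\by+\be_j)/M_0(\by)$ and $u_{kj}=\ell_k(\by+\be_j)/\ell_k(\by)$. Applying \eqref{eq:cons} to $M_0$, $M_0\ell_k$ and $M_0\ell_k\ell_l$ gives
\[
\sum_jp_j=\sum_jp_ju_{kj}=\sum_jp_ju_{kj}u_{lj}=1,\qquad k\neq l.
\]
The vectors $1,u_1-1,\dots,u_m-1$ of $\mathbb R^J$ are thus nonzero and orthogonal for the weights $p_j$. So $m+1\leq J$.\qed

\subsection*{Proof of Lemma \ref{lem:coord}}

Lagrange interpolation at $x_1,\dots,x_J$ gives $\prod_k(\xi-\lambda_k)=q_{\Psi(\bt)}(\xi)$. Comparing leading coefficients gives $|\Psi(\bt)|=1$, and $\Psi_j\geq0$ by \eqref{eq:w}. The ordered roots determine $\bt$, so $\Psi$ is injective. If $\bz$ has positive entries, $q_{\bz}$ alternates in sign at the positions and so has a root inside each gap. Thus the image of $\Psi$ contains the interior of $\Delta$, and by compactness $\Psi$ is a homeomorphism onto $\Delta$. All the $\Psi_j$ are positive exactly when $\bt$ is interior. Finally, $\bz\mapsto q_{\bz}$ is an affine bijection from $\{|\bz|=1\}$ onto the monic polynomials of degree $J-1$, and the Jacobian of the map from roots to coefficients is the Vandermonde determinant, up to sign.\qed

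\subsection*{Proof of Theorem \ref{thm:pmf}}

Condition on $n$ and on the urn draws, and consider individual $i$. Give the gaps independent exponential clocks with rates $g_k$. By lack of memory, step 3 can be carried out by always picking the remaining gap with the smallest clock.

Call gap $k$ a \emph{record} for category $j$ if its clock is smaller than those of all the gaps lying between it and $j$. This event has probability $\rho_{kj}$. The individual ends at $j$ if and only if $\varepsilon_k(i)$ points towards $j$ for every record $k$.

For fixed $j$, the record events are independent, as in the classical theory of records \cite{Nevzorov}. Indeed, the two sides of $j$ use different clocks. On one side, list the clocks as $E_1,E_2,\dots$, moving away from $j$. The first $r-1$ events depend only on the ranking of $E_1,\dots,E_{r-1}$. This ranking is independent of the pair $(\min_{s<r}E_s,E_r)$, which determines the $r$-th event.

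The individual therefore ends at $j$ with probability $\prod_kw_{kj}(\varepsilon_k(i))$. Since the urns are independent, the $n$ individuals end at $j_1,\dots,j_n$ with probability
\[
\prod_{k=1}^{J-1}\E\Big[\prod_{i=1}^nw_{kj_i}(\varepsilon_k(i))\Big].
\]
Grouping the sequences of urn $k$ by their number of ones shows that the $k$-th factor is $\Phi_k(\by)$, where $\by$ is the vector of counts. This proves \eqref{eq:pmf}. If $c_k\in\{0,1\}$, the draws of urn $k$ are conditionally independent Bernoulli variables with the stated parameter $t_k$. As $w_{kj}$ is affine, $\Phi_k(\by)=\E[\prod_jw_{kj}(t_k)^{y_j}]$, which gives the second claim.\qed

\subsection*{Proof of Proposition \ref{prop:limit}}

Order the children of each node by position. This orders the leaves. The gap $k$ between two consecutive leaves corresponds to a gap between two consecutive children of their last common ancestor $A_k$. This matches the $J-1$ gaps with the coordinates of $\fS$. Give gap $k$ its length at $A_k$ multiplied by $\epsilon^{\mathrm{depth}(A_k)}$, and let $\epsilon\to0$.

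If $j\notin A_k$, some gap between $j$ and gap $k$ belongs to a strict ancestor of $A_k$. Then $\rho_{kj}\to0$ and $w_{kj}\to1$. If $j$ lies in a child $C$ of $A_k$, all the gaps from $j$ to gap $k$ belong to $A_k$ or to its descendants, and those of the descendants are negligible. Then $w_{kj}$ tends to the factor of node $A_k$ for this gap and the child $C$. Hence $\Psi\to\Psi^{\fS}$ uniformly.

Keeping the laws of the coordinates and of the total fixed, the probabilities \eqref{eq:mixed} converge. Scheffé's lemma gives convergence in total variation.\qed

\subsection*{Proof of Theorem \ref{thm:signs}}

(a) By \cite[Section~2.2.3]{V}, the sign of $\Cov(Y_i,Y_j)$ depends only on the last common ancestor of $i$ and $j$. The last common ancestor of four categories divides them into at least two groups, and all pairs from different groups have the same sign. So the induced graph or its complement is disconnected. A path on four vertices is connected and has a connected complement.

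(b) Let $(x_j)$ and $(h_j)$ represent $G$, and use $(x_j)$ as positions, labelled in increasing order. The prescribed mean fixes $\mu_1$ and $\pi$. By Lemma~\ref{lem:coord}, $q=q_\pi$ has a root $s_k$ inside each gap. Let $P(\xi)=\prod_j(\xi-x_j)$, and let $B$ be the polynomial of degree at most $J-1$ with $B(x_j)=h_jq(x_j)$. For $K>0$, the function $h=(KP+B)/q$ satisfies $h(x_j)=h_j$, and
\[
h(\xi)=\text{constant}+K\xi-\sum_k\frac{\eta_k}{\xi-s_k},\qquad \eta_k=-\frac{KP(s_k)+B(s_k)}{q'(s_k)}.
\]
The signs of $P(s_k)$ and $q'(s_k)$ are $(-1)^{J-k}$ and $(-1)^{J-1-k}$. We can therefore fix $K$ so large that all the $\eta_k$ are positive.

For small $\epsilon>0$, choose beta laws for the $t_k$ such that $\lambda_k$ has mean $s_k$ and variance $\epsilon\eta_k$. Choose a negative binomial total with mean $\mu_1$ and shape $1/(\epsilon K)$, so that $\mu_2/\mu_1^2=1+\epsilon K$. The mean vector is the prescribed one. By \eqref{eq:cov} and \eqref{eq:R},
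\[
\frac{\Cov(Y_i,Y_j)}{\mu_1^2\pi_i\pi_j}
=\epsilon\Big(K+\sum_k\frac{\eta_k}{(x_i-s_k)(x_j-s_k)}\Big)+O(\epsilon^2)
=\epsilon\,\frac{h_i-h_j}{x_i-x_j}+O(\epsilon^2).
\]
For small $\epsilon$, all the signs are as required.

(c) Consider first an interlacing law, and let $r_k(i,j)$ be the $k$-th factor of \eqref{eq:R}. It equals $\E[w_{ki}w_{kj}]/(\E[w_{ki}]\E[w_{kj}])$, so it is nonnegative. For $i<j<l$, put $\gamma=(x_j-x_i)/(x_l-x_i)$. The identity $x_j-s_k=\gamma(x_l-s_k)+(1-\gamma)(x_i-s_k)$ gives
\[
r_k(i,l)=\gamma\,r_k(i,j)+(1-\gamma)\,r_k(j,l)\geq r_k(i,j)^\gamma\,r_k(j,l)^{1-\gamma}.
\]
The weight $\gamma$ does not depend on $k$. Multiplying over $k$, we obtain
\[
R_{il}\geq R_{ij}^\gamma R_{jl}^{1-\gamma}\geq\min(R_{ij},R_{jl}).
\]
By Proposition~\ref{prop:limit}, the inequality $R_{il}\geq\min(R_{ij},R_{jl})$ passes to nested interlacing laws with positive means, for a suitable order of the leaves. The claim follows from \eqref{eq:cov}.\qed

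\subsection*{Proof of Theorem \ref{thm:ident}}

By Lemma~\ref{lem:coord}, $\bX$ has a continuous positive density on the interior of $\Delta$, namely
\begin{equation}\label{eq:dens}
\varphi=\text{constant}\times\frac{\prod_kf_k(t_k)}{\prod_{k<l}(\lambda_l-\lambda_k)},
\end{equation}
where $f_k$ is the density of $t_k$. The map $\Psi^{\fS}$ sends boundary to boundary and is a diffeomorphism between the interiors. So the coordinates for $\fS$ have a continuous positive joint density. By independence, this density is a product of continuous positive functions of one variable.

Fix $j$ with $1<j<J$. Let $A$ be the parent of $\{j\}$ in $\fS$, and let $x'_C$ be the positions of its children. Define two linear forms in $(z_i)_{i\neq j}$ by
\[
\ell(\bz)=\sum_{i\neq j}\frac{z_i}{x_i-x_j},\qquad
\ell'(\bz)=\sum_{C\neq\{j\}}\frac{z_C}{x'_C-x'_{\{j\}}}.
\]
Consider the open facet where $z_j=0$ and the other entries are positive. On it, $x_j$ is a root of $q_{\bz}$, and it is a double root exactly when $\ell(\bz)=0$. The form $\ell'$ plays the same role at the node $A$.

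We claim that $\ell(\bz)=0$ implies $\ell'(\bz)=0$ on this facet. The claim gives the theorem. Indeed, $\ell$ has coefficients of both signs, so its zeros on the facet span its kernel. Hence $\ell'$ is a nonzero multiple of $\ell$. The coefficients of $\ell$ are nonzero and distinct, so $A=\Omega$, all its children are leaves, and $x'_{\{i\}}-x'_{\{j\}}$ is proportional to $x_i-x_j$.

Suppose then that a point $\bz$ of the open facet has $\ell(\bz)=0$ and $\ell'(\bz)\neq0$.

\emph{Step 1: two expressions for the density near $\bz$.} At $\bz$, every internal node of $\fS$ has positive mass and simple roots. The coordinates for $\fS$ therefore extend analytically to a neighbourhood of $\bz$ in the hyperplane containing $\Delta$. They give a local inverse of $\Psi^{\fS}$, so their Jacobian is nonzero. Exactly one of them is at an endpoint of $[0,1]$ at $\bz$. Let $\delta$ be its distance to that endpoint. By \eqref{eq:psi}, $\delta$ is $X_j$ times a positive analytic function. Near $\bz$, the function $\log\varphi$ is thus $G(\log\delta)$ plus a function continuous at $\bz$, for some continuous $G$.

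For the positions $(x_i)$, we have $\lambda_{j-1}=\lambda_j=x_j$ at $\bz$, and the other roots are inside their gaps. Keep the other roots fixed, and put $\lambda_{j-1}=x_j-\alpha$ and $\lambda_j=x_j+\beta$. Then $\bX$ is polynomial in $(\alpha,\beta)$, and $X_j$ is a positive constant times $\alpha\beta$. Hence $\delta=\alpha\beta\,e^{\kappa(\alpha,\beta)}$, with $\kappa$ analytic near $(0,0)$. Write $\alpha=e^u$ and $\beta=e^v$. Comparison with \eqref{eq:dens} gives continuous functions $F$ and $H$ such that
\[
F(u)+H(v)-G\big(u+v+\kappa(e^u,e^v)\big)-\log(e^u+e^v)\longrightarrow0\qquad\text{as }u,v\to-\infty.
\]
Replace $(u,v)$ by $(u-n,v-n)$ and put $\phi_n(u,v)=u+v+\kappa(e^{u-n},e^{v-n})$. For suitable continuous $F_n,H_n,G_n$, we obtain
\begin{equation}\label{eq:web}
F_n(u)+H_n(v)-G_n(\phi_n)\longrightarrow\log(e^u+e^v)
\end{equation}
uniformly on compact subsets of $\mathbb R^2$.

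\emph{Step 2: elimination of the unknown functions.} We differentiate in the sense of distributions. On compact sets, $\phi_n$ converges to $u+v+\kappa(0,0)$ together with all its derivatives. It is thus a submersion for large $n$, and the chain rule applies. Apply $\partial_u\partial_v$ to \eqref{eq:web} and divide by $-\partial_u\phi_n\,\partial_v\phi_n$. This gives
\[
G_n''(\phi_n)+\vartheta_n\,G_n'(\phi_n)\longrightarrow L=\frac{\alpha\beta}{(\alpha+\beta)^2},\qquad
\vartheta_n=\frac{\partial_u\partial_v\phi_n}{\partial_u\phi_n\,\partial_v\phi_n}.
\]
The operator $D_n=(\partial_u\phi_n)^{-1}\partial_u-(\partial_v\phi_n)^{-1}\partial_v$ annihilates every distribution that depends on $\phi_n$ alone. Its coefficients converge smoothly to those of $D=\partial_u-\partial_v$. Therefore
\begin{equation}\label{eq:web2}
(D_n\vartheta_n)\,G_n'(\phi_n)\longrightarrow DL=-\frac{2\alpha\beta(\alpha-\beta)}{(\alpha+\beta)^3}.
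\end{equation}
Since $\partial_u=\alpha\partial_\alpha$ and $\partial_v=\beta\partial_\beta$, we have $D_n\vartheta_n=\zeta(e^{-n}\alpha,e^{-n}\beta)$ for a fixed function $\zeta$ analytic near $(0,0)$. By \eqref{eq:web2}, $\zeta\not\equiv0$. Let $P$ be its nonzero homogeneous part of lowest degree $r$. Then $e^{nr}D_n\vartheta_n\to P$ smoothly on compact sets. Where $P\neq0$, it follows that $e^{-nr}G_n'(\phi_n)\to DL/P$. Applying $D_n$ once more gives $D(DL/P)=0$.

The rational function $DL/P$ is therefore invariant under $(\alpha,\beta)\mapsto(\tau\alpha,\beta/\tau)$. Fix $\alpha,\beta>0$ with $P(\alpha,\beta)\neq0$. By the formula for $DL$, the rational function $\tau\mapsto(DL/P)(\tau\alpha,\beta/\tau)$ has poles at the complex points where $\tau^2=-\beta/\alpha$. It cannot be constant, and this contradiction proves the claim.\qed

\medskip
The proof of Theorem~\ref{thm:class} needs two lemmas. Fix a composition $\pi$ with positive entries. For $f\in\mathbb R^J$, write $\av f=\sum_j\pi_jf_j$. Give $\mathbb R^J$ the inner product $\av{f,g}=\av{fg}$, and let $\mathcal H=\{f:\av f=0\}$.

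A \emph{frame} is an orthogonal decomposition $\mathcal H=\bigoplus_kV_k$ into nonzero subspaces such that $\av{fgh}=0$ whenever $f,g,h$ lie in three different summands. Merging summands of a frame gives a frame. For $h\in\mathbb R^J$, let $T_k(h)$ be the symmetric operator on $V_k$ defined by $\av{T_k(h)f,f'}=\av{hff'}$. If $f\in V_k$ and $g\in V_l$ with $k\neq l$, then $fg$ is orthogonal to $1$ and to all the other summands. Hence
\begin{equation}\label{eq:prod}
fg=T_k(g)f+T_l(f)g\ \in\ V_k\oplus V_l.
\end{equation}
By induction, a product of vectors from different summands lies in the sum of those summands. For a subspace $V\subseteq\mathcal H$, let $K(V)=\{u\in1+V:u\geq0\}$. This set is compact and convex.

\begin{lemma}\label{lem:onto}
If $V_1,\dots,V_r$ are different summands of a frame and $W$ is their sum, then $(u_1,\dots,u_r)\mapsto u_1\cdots u_r$ maps $\prod_kK(V_k)$ onto $K(W)$.
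\end{lemma}

\begin{proof}
The product $u=u_1\cdots u_r$ lies in $K(W)$ by the remark above. At a tuple of positive vectors, the differential is $(v_k)\mapsto u\sum_kv_k/u_k$. For $k\neq l$,
\[
\av{u\,(v_k/u_k)(v_l/u_l)}=\Big\langle v_kv_l\prod_{p\neq k,l}u_p\Big\rangle=0.
\]
So the differential is injective, and it is bijective onto $W$ by dimension. The image of the positive tuples is thus open in the convex set of positive vectors of $1+W$. It is also closed in that set, because the $K(V_k)$ are compact and nonnegative factors of a positive product are positive. So it is the whole set. This set is dense in $K(W)$, and compactness completes the proof.
\end{proof}

\begin{lemma}\label{lem:frames}
Every frame is obtained by merging summands of a frame $(V_e)$ with the following property. There is a general structure $\fS$ whose coordinates correspond to the summands, and there are affine bijections $t_e\mapsto u_e$ from the range of each coordinate onto $K(V_e)$, such that $\Psi^{\fS}(\bt)=\pi\prod_eu_e$.
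\end{lemma}

\begin{proof}
\emph{Step 1: refinement.} Suppose that a proper nonzero subspace $V'$ of $V_k$ is invariant under all the operators $T_k(g)$ with $g\in V_l$, $l\neq k$. Let $V''$ be its orthogonal complement in $V_k$. Then $\av{f'f''g}=0$ for $f'\in V'$, $f''\in V''$ and all such $g$. So replacing $V_k$ by $V'$ and $V''$ gives a frame. After finitely many steps no such subspace remains, and we call the summands \emph{irreducible}. We show that this frame has the stated property.

\emph{Step 2: identities.} Let $k,l,p$ be distinct, and let $f,f'\in V_k$, $g,g'\in V_l$ and $h\in V_p$. Expanding $\av{fg,f'h}$ by \eqref{eq:prod} gives
\begin{equation}\label{eq:comm}
T_k(gh)=T_k(h)T_k(g)=T_k(g)T_k(h).
\end{equation}
Expanding both sides of $\av{fg,f'g'}=\av{fg',f'g}$ gives, with $[\cdot,\cdot]$ the commutator,
\begin{equation}\label{eq:omega}
\omega(f,f',g,g'):=\av{[T_l(f),T_l(f')]g,g'}=-\av{[T_k(g),T_k(g')]f,f'}.
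\end{equation}
Let $h$ act on $V_k$ by $T_k(h)$ and on $V_l$ by $T_l(h)$, and write both actions as $h\cdot{}$. We claim that
\begin{equation}\label{eq:slots}
\omega(h\cdot f,f',g,g')=\omega(f,h\cdot f',g,g')=\omega(f,f',h\cdot g,g')=\omega(f,f',g,h\cdot g').
\end{equation}
The first and last equalities follow from \eqref{eq:comm}, \eqref{eq:omega} and the symmetry of the operators. Next, \eqref{eq:comm} and \eqref{eq:prod} give
\[
T_l(f)T_l(h)=T_l(fh)=T_l(h\cdot f)+T_l\big(T_p(f)h\big).
\]
Both $T_l(h)$ and the last term commute with $T_l(f')$. Taking commutators with $T_l(f')$ gives
\[
[T_l(f),T_l(f')]\,T_l(h)=[T_l(h\cdot f),T_l(f')].
\]
So the first and third terms of \eqref{eq:slots} agree, which proves the claim. By linearity, \eqref{eq:slots} holds for every $h$ in $W=\bigoplus_{p\neq k,l}V_p$.

\emph{Step 3: summands of dimension at least two come in pairs.} Let $\dim V_k\geq2$. Commuting symmetric operators have a common eigenvector. By irreducibility and \eqref{eq:comm}, there is therefore an index $l\ne k$ for which $\omega\neq0$. Since $\omega$ is antisymmetric in $(g,g')$, we have $\dim V_l\geq2$. For $h,h'\in W$, repeated use of \eqref{eq:slots} gives
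\begin{align*}
\omega(h\cdot(h'\cdot f),f',g,g')&=\omega(h'\cdot f,h\cdot f',g,g')=\omega(f,h\cdot f',h'\cdot g,g')\\
&=\omega(h\cdot f,f',h'\cdot g,g')=\omega(h'\cdot(h\cdot f),f',g,g').
\end{align*}
Hence $[T_k(g),T_k(g')]\,[T_k(h),T_k(h')]=0$.

Let $N$ be the span of the vectors $B[T_k(h),T_k(h')]f$, where $f\in V_k$, $h,h'\in W$, and $B$ is a possibly empty product of operators from $T_k(W)$. The operators from $T_k(V_l)$ commute with those from $T_k(W)$. So $N$ is invariant under both families, and it is annihilated by every $[T_k(g),T_k(g')]$. One of these commutators is nonzero, so $N\neq V_k$. By irreducibility, $N=0$.

Thus each $T_k(h)$ with $h\in W$ commutes with both families. Its eigenspaces are invariant, so it is a scalar. The same argument applies to $T_l(h)$, and the two scalars are equal by \eqref{eq:slots}. In particular, $l$ is the only index for which $\omega\neq0$, and $k$ is the only such index for $l$.

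Merge each such pair $V_k\oplus V_l$. We obtain a frame $(E_k)$ whose summands are lines or merged pairs. In this frame, each $g\in E_l$ acts on each other summand $E_k$ as a scalar $\chi_k(g)$. Equation \eqref{eq:prod} becomes
\begin{equation}\label{eq:scalar}
fg=\chi_k(g)f+\chi_l(f)g,\qquad f\in E_k,\quad g\in E_l,\quad k\neq l.
\end{equation}

\emph{Step 4: the tree.} Let $A_k\subseteq\Omega$ be the union of the supports of the vectors of $E_k$. It has at least two elements. For $k\neq l$, consider the linear forms $\chi_k$ on $E_l$ and $\chi_l$ on $E_k$. Up to exchanging $k$ and $l$, there are three cases.
\begin{enumerate}
\item[(i)] Both forms vanish. Then $fg=0$ always, so $A_k\cap A_l=\emptyset$.
\item[(ii)] Only $\chi_l$ vanishes. Then every $g\in E_l$ equals the constant $\chi_k(g)$ on $A_k$. This constant is nonzero for some $g$, and $\av g=0$, so $A_k\subsetneq A_l$.
\item[(iii)] Neither form vanishes. Choose $f$ and $g$ with $\chi_l(f)=\chi_k(g)=1$. Then $(f-1)(g-1)=1$, so $g$ never takes the value $1$, and $f$ and $g$ have the same support. If $f'\in E_k$ has $\chi_l(f')=0$, then $f'(g-1)=0$, so $f'=0$. Hence $E_k$ is a line. By symmetry $E_l$ is a line, and $A_k=A_l$.
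\end{enumerate}
Any two of the sets $A_k$ are thus nested or disjoint. Together with $\Omega$, they are the internal nodes of a partition tree. For an internal node $A$, let $\mathcal H_A$ consist of the vectors of $\mathcal H$ that vanish off $A$ and are constant on each child of $A$. Then $\mathcal H=\bigoplus_A\mathcal H_A$, and $E_k\subseteq\mathcal H_{A_k}$ by (ii). So $\mathcal H_A$ is the sum of the $E_k$ with $A_k=A$.

\emph{Step 5: the splits.} Let $A$ have $d$ children $C$, and put $p_C=\pi_C/\pi_A$. If a merged pair is attached to $A$, it is the only summand attached to $A$, by (iii). Its two halves define an orthogonal split.

Otherwise $\mathcal H_A$ is a sum of $d-1$ lines, spanned by vectors $f_1,\dots,f_{d-1}$ that vanish nowhere on $A$. Put $x=1/f_1$ on $A$. Dividing \eqref{eq:scalar} by $f_1f_k$ shows that each $1/f_k$ is a nonconstant affine function of $x$. After rescaling, $f_k=1/(x-s_k)$ on $A$, with distinct $s_k$. Since $\mathcal H_A$ separates the children, the values $x_C$ are distinct. We take them as positions.

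The conditions $\av{f_k}=0$ say that the $s_k$ are the $d-1$ roots of $q_p$. By Lemma~\ref{lem:coord}, there is one in each gap, and we number them accordingly. Moreover,
\[
p_C=\prod_k(x_C-s_k)\Big/\prod_{C'\neq C}(x_C-x_{C'}).
\]
A vector $u_k\in1+\mathbb Rf_k$ equals $1$ off $A$ and $(x-\lambda_k)/(x-s_k)$ on $A$, for some real $\lambda_k$. It is nonnegative exactly when $\lambda_k$ lies in gap $k$. Then $p_C\prod_ku_k(C)$ is the proportion \eqref{eq:psi}, so the split at $A$ is an interlacing split.

Finally, $\pi_j$ is the product of the $p_C$ along the path to $\{j\}$, and the coordinates of nodes off this path have $u_e(j)=1$. Hence $\Psi^{\fS}(\bt)=\pi\prod_eu_e$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:class}}

By (M), there are parameters $\theta^{(1)},\theta^{(2)},\dots$ whose laws converge to the point mass at $\pi$. For $\theta,\theta'$ and a nonempty set $S$ of blocks, \eqref{eq:sep} gives
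\begin{equation}\label{eq:swap}
M_{(\theta_S,\theta'_{-S})}\;M_{\theta'}^{\,|S|-1}=\prod_{k\in S}M_{(\theta_k,\theta'_{-k})}.
\end{equation}
Take $\theta'=\theta^{(n)}$. The set of laws on $\Delta$ is weakly compact, so all the laws in \eqref{eq:swap} converge along a fixed free ultrafilter on $\mathbb N$. Define independent nonnegative random vectors $U_k$ so that $\pi U_k$ has the limit law of $(\theta_k,\theta^{(n)}_{-k})$. The law of $U_k$ depends on $\theta_k$ only.

In the limit, \eqref{eq:swap} says that the bounded vector $\pi\prod_{k\in S}U_k$ has the moments of a law on $\Delta$. It therefore has that law. Consequently,
\begin{equation}\label{eq:one}
\Big\langle\prod_{k\in S}U_k\Big\rangle=1\quad\text{almost surely},
\end{equation}
and, taking all the blocks, $\bX$ is distributed as $\pi\prod_{k=1}^mU_k$ under $\theta$.

Let $Z_k$ be the union of the supports of $U_k$ over all $\theta_k\in\Theta_k$, and let $V_k$ be the linear span of $Z_k-1$. The blocks vary independently, so by continuity \eqref{eq:one} holds at all choices of points $u_k\in Z_k$. Expanding the product gives $\av{\prod_{k\in S}(u_k-1)}=0$. By multilinearity,
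\[
\Big\langle\prod_{k\in S}v_k\Big\rangle=0\qquad\text{for all nonempty }S\text{ and all }v_k\in V_k.
\]
The $V_k$ are thus orthogonal subspaces of $\mathcal H$. None is zero, since each block affects the law. The mean of $\bX$ is $\pi\prod_k\E[U_k]$, with $\E[U_k]\in1+V_k$. So all the means lie in the image of a polynomial map on a space of dimension $\sum_k\dim V_k$. By (F), this dimension is at least $J-1$. Hence $\mathcal H=\bigoplus_kV_k$, and $(V_k)$ is a frame.

Apply Lemma~\ref{lem:frames}, and let group $k$ consist of the coordinates $e$ with $V_e\subseteq V_k$. Since $U_k\in K(V_k)$, Lemma~\ref{lem:onto} writes $U_k$ as a product of vectors $u_e\in K(V_e)$ over this group. Choosing the lexicographically smallest such tuple makes it a measurable function of $U_k$. The groups are then independent, the law of group $k$ depends on $\theta_k$ only, and $\pi\prod_kU_k=\Psi^{\fS}(\bt)$.

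For the converse, each $\Psi^{\fS}_j$ is a product of nonnegative functions of one coordinate each. So $\E[\bX^{\by}]$ factorizes over independent groups of coordinates.\qed

\subsection*{Proof of Corollary \ref{cor:full}}

An interlacing split with $d$ children has $d-1$ coordinates, and an orthogonal split has $2<d-1$. The numbers $d-1$ add up to $J-1$ over the internal nodes. So $m\leq J-1$, and equality forces all splits to be interlacing and all groups to be single coordinates. Proposition~\ref{prop:limit} completes (a), and Theorem~\ref{thm:signs}(c) gives the first claim of (b). For any ordering of the vertices, an odd cycle contains two consecutive edges $ij$ and $jl$ with $i<j<l$. The edge $il$ is then a chord if the cycle has length at least five.\qed

\subsection*{Proof of Proposition \ref{prop:counter}}

The moments of the Dirichlet law with parameters $(\theta_1,2-\theta_1,\theta_1)$ give
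\[
M_\theta(\by)=\frac{(\theta_1)_{y_1}(2-\theta_1)_{y_2}(\theta_1)_{y_3}}{(3+\theta_1)_{|\by|}}\cdot\frac{2+\theta_2y_1+y_2+(1-\theta_2)y_3}{2}.
\]
So the model is separable. We have $\E[X_2]=3(2-\theta_1)/(6+2\theta_1)$ and $\E[X_1]/\E[X_3]=(2+\theta_2)/(3-\theta_2)$. Hence both blocks matter and (F) holds.

If the conclusion of Theorem~\ref{thm:class} held, all members would have independent coordinates for one structure. Since $J=3$, this is a single interlacing node or a binary tree.

A member with $\theta_2=1$ has a continuous positive density, and it has independent coordinates on the binary tree with node $\{1,2\}$. By Theorem~\ref{thm:ident}, it does not have independent coordinates for a single node.

For $\theta_2=1/3$, the linear factor of the density has three distinct positive coefficients $\gamma_1,\gamma_2,\gamma_3$. Consider the binary tree with node $\{i,j\}$ and third leaf $l$, with coordinates $s=z_i+z_j$ and $t=z_i/s$. The Dirichlet factor and the Jacobian are each a function of $s$ times a function of $t$. The linear factor is
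\[
\gamma_l+(\gamma_j-\gamma_l)s+(\gamma_i-\gamma_j)st,
\]
which is not such a product because $\gamma_l(\gamma_i-\gamma_j)\neq0$. So no binary tree works either.\qed

\end{document}
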